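# One Variable Makes Multiagent Knowledge of Unawareness Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Rêgo (2009a) give axioms for a logic in which agents quantify over formulas in order to reason about unawareness. We show that the logic has no decision procedure even for sentences with a single variable that occurs only as the argument of awareness operators. As they do, we assume that awareness is generated by primitive propositions and that agents know what they are aware of. Consider the sentences that use variables only in this way and have $n$ agents, at most $d$ nested explicit-knowledge operators, and $k\ge1$ variables. For every combination of reflexivity, transitivity, and the Euclidean property, validity is decidable if $n=1$, $d=0$, or $(n,d,k)=(2,1,1)$, and is r.e.-complete otherwise. In the undecidable cases, validity in finite structures has no recursive axiomatization. If the depth is unbounded, two agents and one variable suffice with no primitive propositions at all. For equivalence relations, these results also hold when awareness is defined from knowledge.

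## 1 INTRODUCTION

An agent may fail to know a fact because she has never thought of it. Fagin and Halpern (1988) model this by specifying, at each world, the formulas that each agent is aware of. Economists usually make two further assumptions: awareness of a formula amounts to awareness of its primitive propositions, and agents know what they are aware of. Both hold in the approach of Heifetz, Meier, and Schipper (2008) (HMS below).

Halpern and Rêgo (2009b) add quantification over formulas. The sentence $X_1\exists x(A_2x\land\neg A_1x)$ then says that agent 1 explicitly knows that agent 2 is aware of something that she is not. In a sequel (2009a; HR below), they attach a language to each world, which lets an agent be unsure whether she is aware of everything. They present axiom systems for this logic and relate its quantifier-free part to the logic of HMS.

An axiomatization lets us at best list the valid sentences. Can it be improved to a decision procedure? For the full language there is little hope. Halpern and Rêgo (2009b) prove two undecidability theorems for their earlier logic. One allows arbitrary awareness sets, the other uses variables for their truth values, and neither bounds the number of variables. But the sentences that motivate the quantifier typically have *one* variable, and ask only *who is aware of it*. Those theorems do not cover such sentences.

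There are good reasons to expect these sentences to be decidable. Ågotnes and Alechina (2014) obtain a decidable logic by replacing the quantifier with operators for full and relative awareness. Moreover, if we read $A_i$ as a unary predicate of objects, in the spirit of Board and Chung (2009) and Sillari (2008), the sentences belong to the one-variable fragment of first-order modal logic. That fragment is decidable for the standard modal logics (Wolter and Zakharyaschev 2001). For $\mathrm K_n$ and $\mathrm{S5}_n$ it remains so with equality and nonrigid constants (Artale et al. 2025).

We show that the expectation is wrong. Validity is undecidable for one-variable sentences that describe only what one agent knows about the awareness of two others, with no nested knowledge. The reason is that formulas, unlike objects, can be conjoined, so one variable can hold several things at once. For sentences whose variables occur only as arguments of awareness, we determine exactly which bounds on agents, depth, and variables give decidability. We also show that no computable function bounds the number of labels that an agent needs for the things she is unaware of.

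The closest lower bounds that we know concern monadic first-order modal logic. Kripke (1962) proved it undecidable by using possible worlds to record a binary relation, an idea that we borrow. Kontchakov, Kurucz, and Zakharyaschev (2005) reduced the number of variables to two using tilings, and Rybakov and Shkatov (2019) reduced the number of predicates to one. In that setting the second variable cannot be removed. Our elimination of primitive propositions adapts a technique of Halpern (1995) and Chagrov and Rybakov (2003).

Section 2 recalls the HR model, and Section 3 introduces the fragment. Section 4 states the classification. Section 5 draws consequences for the HMS notion of awareness and for labels. The proofs are in the appendix.

## 2 THE HR MODEL

Fix a countably infinite set $\Phi$ of primitive propositions. Formulas are built from $\Phi$ and variables using $\neg$, $\land$, $\forall x$, and the operators $K_i$, $A_i$, $X_i$ for $i=1,\dots,n$. We write $\Phi(\varphi)$ for the set of primitive propositions in $\varphi$. There are no propositional constants, so $\Phi(\psi)\neq\emptyset$ for every quantifier-free sentence $\psi$.

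An *extended awareness structure*, or just a *structure*, is a tuple
$$M=(S,\mathcal L,\pi,\mathcal K_1,\dots,\mathcal K_n,\mathcal A_1,\dots,\mathcal A_n).$$
Each world $s\in S$ has a nonempty language $\mathcal L(s)\subseteq\Phi$, a truth assignment $\pi(s,\cdot)$, and sets $\mathcal K_i(s)\subseteq S$ of worlds considered possible. We keep the two standing assumptions of HR.

- *agpp*: awareness is generated by primitive propositions. We therefore identify $\mathcal A_i(s)$ with a subset of $\mathcal L(s)$.
- *ka*: if $t\in\mathcal K_i(s)$, then $\mathcal A_i(t)=\mathcal A_i(s)$.

A sentence $\varphi$ is *defined* at $s$ if $\Phi(\varphi)\subseteq\mathcal L(s)$. Only defined sentences can be true. For these, the propositional clauses are standard, and:

- $K_i\varphi$ is true at $s$ if $\varphi$ is true at every $t\in\mathcal K_i(s)$;
- $A_i\varphi$ is true at $s$ if $\Phi(\varphi)\subseteq\mathcal A_i(s)$;
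- $X_i\varphi$ is true at $s$ if $K_i\varphi$ and $A_i\varphi$ both are;
- $\forall x\varphi$ is true at $s$ if $\varphi[x/\psi]$ is, for every quantifier-free sentence $\psi$ defined at $s$.

We abbreviate $\neg X_i\neg$ by $\Diamond_i$. For $C\subseteq\{r,t,e\}$, the class $\mathcal N_n^C$ consists of the structures whose relations are reflexive, transitive, or Euclidean, as listed in $C$. A sentence is *valid* in a class if it is true wherever it is defined, that is, if its negation is unsatisfiable. A structure is *finite* if $S$ and all the sets $\mathcal L(s)$ are finite.

## 3 THE PURE FRAGMENT

The *pure* formulas are given by
$$\varphi::=p\mid A_ip\mid A_ix\mid\neg\varphi\mid\varphi\land\varphi\mid X_i\varphi\mid\forall x\varphi .$$
Let $\mathcal P(n,d,k)$ be the set of pure sentences for $n$ agents that have at most $d$ nested $X_i$ operators and at most $k$ distinct variables. HR's motivating sentence, $\neg X_1\neg\forall xA_1x\land\neg X_1\forall xA_1x$, is in $\mathcal P(1,1,1)$.

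Call a nonempty finite subset of $\Phi$ a *block*. If $\varphi$ is pure, then the truth of $\varphi[x/\psi]$ depends on $\psi$ only through the block $a=\Phi(\psi)$, and we write $\varphi(a)$. Thus a quantifier at $s$ ranges, in effect, over the blocks contained in $\mathcal L(s)$.

**Example 3.1:** The sentence
$$X_1\exists x(A_1x\land\neg A_2x)\ \land\ \forall x\neg X_1\neg A_2x$$
says that agent 1 knows that she is aware of something that agent 2 is not, but cannot point to an instance. If $x$ ranged over primitive propositions, two of them would suffice to satisfy it. In a reflexive structure, however, it forces $\mathcal A_1(s)$ to be infinite, since otherwise the block $\mathcal A_1(s)$ would be an instance. It is satisfied if agent 1 is aware of all of $\Phi$ and considers possible exactly one world for each $p$, at which agent 2 is aware of $\Phi\setminus\{p\}$. ∎

The following upper bound has a direct proof. None of our results relies on a completeness theorem for awareness logic.

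**Proposition 3.2:** *For all $C$, the pure sentences valid in $\mathcal N_n^C$ are recursively enumerable (r.e.), uniformly in $n$.*

An occurrence of $\forall x$ is *de re* if some $X_i$ lies between it and an occurrence of $x$ that it binds. A sentence is *de dicto* if it has no such quantifier. The first conjunct in Example 3.1 is de dicto, and the second is not. The next result is close in spirit to that of Ågotnes and Alechina.

**Proposition 3.3:** *For all $n$ and $C$, validity of pure de dicto sentences in $\mathcal N_n^C$ is decidable.*

## 4 UNDECIDABILITY

**Theorem 4.1:** *Let $C\subseteq\{r,t,e\}$, $n\ge1$, $d\ge0$, and $k\ge1$.*

*(a) If $n=1$, $d=0$, or $(n,d,k)=(2,1,1)$, then validity of $\mathcal P(n,d,k)$ in $\mathcal N_n^C$ is decidable.*

*(b) In every other case it is r.e.-complete.*

*(c) For $\mathcal P(3,1,1)$, it is already r.e.-complete for sentences that have just one de re quantifier and no knowledge operator other than $X_1$.*

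Thus $\mathcal P(2,1,1)$ is decidable, although by Example 3.1 it can force infinite awareness. One more agent, one more level of knowledge, or one more variable destroys decidability. By part (c), Proposition 3.3 cannot be extended to allow even one de re quantifier.

The lower bound encodes tilings of the plane. Primitive propositions stand for rows and columns, so a conjunction of two adjacent columns and two adjacent rows names a $2\times2$ window. One universal quantifier can then inspect every window.

The difficulty is that the quantifier also ranges over every other conjunction, and no pure formula says that $x$ is primitive. We therefore give "this cell carries tile $t$" and "this cell does not carry tile $t$" separate witnesses. One of the two must hold of each actual cell, while both may fail of a larger conjunction. The awareness sets of two agents, which between them cover the relevant rows, let us enforce this without a second variable.

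Sentences without primitive propositions are of special interest, since every agent is aware of them. They are no easier.

**Theorem 4.2:** *For every $C$, validity is r.e.-complete for the pure one-variable sentences without primitive propositions that have (a) two agents and unbounded depth, or (b) depth one and an unbounded number of agents.*

If both parameters are bounded, there are only finitely many such sentences up to equivalence.

Applications often use finite structures. Restricting to them makes even an axiomatization impossible.

**Theorem 4.3:** *For every $C$ and each fragment shown r.e.-complete in Theorems 4.1 and 4.2, validity in the finite structures of the class is co-r.e.-complete. In particular, it has no sound and complete recursive axiomatization.*

## 5 DISCUSSION

To compare their logic with that of HMS, HR define awareness from knowledge by $A_i^*\psi=K_i(\psi\lor\neg\psi)$. They show that in Euclidean structures this agrees with the HMS definition, $K_i\psi\lor K_i\neg K_i\psi$. For a pure sentence $\varphi$, let $\varphi^*$ be the result of replacing each $X_i$ by $K_i$ and each $A_i$ by $A_i^*$.

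**Theorem 5.1:** *A pure sentence $\varphi$ is valid in $\mathcal N_n^{r,t,e}$ iff $\varphi^*$ is. The same holds for the finite structures in this class. Hence, for equivalence relations, Theorems 4.1–4.3 apply to the starred fragments.*

If all worlds have the same language, then $A_i^*\psi$ is true wherever it is defined. The starred fragments then collapse to ordinary epistemic logic, which is decidable. Their undecidability is therefore due to the feature that HR introduce, the dependence of the language on the world.

HR regard the members of $\mathcal L(t)\setminus\mathcal A_i(s)$, for $t\in\mathcal K_i(s)$, as labels for concepts that agent $i$ lacks. They observe that one label is not always enough. How many may be needed? Fix $C$, and let $\lambda$ be a sentence that is satisfiable in a finite structure in $\mathcal N_2^C$. Let $\ell(\lambda)$ be the least $N$ such that $\lambda$ is true at some world $s$ of a structure in $\mathcal N_2^C$ with $|\mathcal L(t)\setminus\mathcal A_2(s)|\le N$ for all $t\in\mathcal K_2(s)$.

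**Theorem 5.2:** *No computable function of the length of $\lambda$ bounds $\ell(\lambda)$, even for pure one-variable sentences without primitive propositions.*

We have not determined the exact complexity of the decidable cases. Nor does the classification cover sentences that also use a variable for its truth value, although the lower bounds of course extend to them.

## A PROOFS

We begin with the upper bounds.

**Proof of Proposition 3.2:** Given $\varphi$, use a first-order language with a sort of worlds and a sort of objects. It has relations $\mathcal K_i(s,t)$, $\mathcal L(s,o)$, and $\mathcal A_i(s,o)$. For each $p\in\Phi(\varphi)$, it has an object constant and a predicate of worlds giving the truth value of $p$. Finitely many axioms state the following:

- the properties in $C$, and *ka*;
- $\mathcal A_i$ implies $\mathcal L$, and every world has an object in its language;
- for all $o,o'$ there is an $o''$ such that, for all $s$, each of $\mathcal L(s,\cdot)$ and $\mathcal A_i(s,\cdot)$ holds of $o''$ iff it holds of both $o$ and $o'$.

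The truth clauses translate "$\varphi$ is true at some world" into this language. A structure satisfying $\varphi$ gives a model of the axioms and the translation, with blocks as objects.

Conversely, take a countable model. Map $\Phi$ onto its objects, sending each $p\in\Phi(\varphi)$ to its constant, and pull back $\mathcal L$ and the $\mathcal A_i$. Every object has the same memberships as some block. By the last axiom, every block has the same memberships as some object. So the resulting structure satisfies $\varphi$. The proposition now follows from the completeness theorem for first-order logic. ∎

For the decidability proofs, fix $\varphi$ and let $F=\Phi(\varphi)$. The *pattern* of $p\in\mathcal L(s)$ is $\{i:p\in\mathcal A_i(s)\}$. The *profile* of $s$ consists of $\mathcal L(s)\cap F$, the truth values on this set, the sets $\mathcal A_i(s)\cap F$, and the set $\Lambda$ of patterns of members of $\mathcal L(s)$.

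There are finitely many profiles. We can list them, since each is realized with at most $|F|+2^n$ primitive propositions. The set of agents aware of a block is the intersection of the patterns of its members. Hence the profile determines the truth of every pure sentence over $F$ that has no $X_i$.

**Proof of Proposition 3.3:** The *$i$-signature* of a profile records $\mathcal A_i\cap F$ and whether some pattern contains $i$. A *profile model* is a Kripke frame satisfying $C$, with a profile at each world.

We evaluate de dicto sentences over $F$ in profile models as follows. Variables range over intersections of nonempty families of patterns in $\Lambda$. The sentence $X_i\psi$ is true if $\Phi(\psi)\subseteq\mathcal A_i\cap F$ and $\psi$ is true at all $i$-successors with the same $i$-signature.

Code profiles by truth assignments to finitely many new atoms, with every assignment coding some profile. By case distinction on profiles, $\varphi$ translates effectively into an ordinary modal formula. Satisfiability of such formulas in frames satisfying $C$ is decidable; see Chellas (1980) for one agent and Kracht and Wolter (1991) for the transfer to several. It remains to show that structures and profile models satisfy the same de dicto sentences over $F$.

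A structure gives an equivalent profile model, because *ka* makes the $i$-signature constant along $\mathcal K_i$.

Conversely, take a profile model. The new worlds are the pairs $(s,\mu)$, where $\mu$ is a partial map from $\Phi\setminus F$ onto the patterns of $s$ with infinite fibers and co-infinite domain. The part of $(s,\mu)$ concerning $F$ is given by the profile of $s$. Each $p\in\operatorname{dom}\mu$ is added to the language, with pattern $\mu(p)$. Then $(s,\mu)$ has the profile of $s$. Let $(t,\mu')$ be an $i$-successor of $(s,\mu)$ if $t\in\mathcal K_i(s)$ and agent $i$ has the same awareness set at both pairs. This preserves $C$ and ensures *ka*.

Related pairs have the same $i$-signature. In the other direction, suppose that $t\in\mathcal K_i(s)$ has the $i$-signature of $s$, and fix $\mu$. The set $\mathcal A_i(s,\mu)\setminus F$ is co-infinite. It is infinite if some pattern of $t$ contains $i$, and empty otherwise. Divide it among the patterns of $t$ that contain $i$, and take the other fibers from its complement. This gives an $i$-successor $(t,\mu')$. By induction, $s$ and $(s,\mu)$ satisfy the same de dicto sentences over $F$. ∎

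**Lemma A.1:** *For every $C$, satisfiability of $\mathcal P(2,1,1)$ in $\mathcal N_2^C$ is r.e.*

**Proof:** Consider a world $s$, and put $B_i=\mathcal A_i(s)$. The *trace* of $w\in\mathcal K_i(s)$ is $(\delta,I)$, where $\delta$ is the profile of $w$ and $I=\mathcal A_1(w)\cap\mathcal A_2(w)\subseteq B_i$. A pure one-variable formula $\psi$ without knowledge operators is a Boolean combination of $A_1x$, $A_2x$, and sentences. So for $a\subseteq B_i$, the truth of $\psi(a)$ at $w$ depends only on $\delta$ and on the truth value $[a\subseteq I]$.

A *sketch* consists of the data $(L,\pi,B_1,B_2)$ of one world, with $F\subseteq L$, and two sets $\Theta_1,\Theta_2$. Each $\Theta_i$ consists of pairs $(\delta,I)$, where $\delta$ is a profile, $I\subseteq B_i$, and

(i) according to $\delta$, we have $\mathcal A_i\cap F=B_i\cap F$ and $\mathcal A_1\cap\mathcal A_2\cap F=I\cap F$.

We evaluate $\varphi$ in a sketch by treating $\Theta_i$ as the set of traces of the $i$-successors. Let $\delta_0$ be the profile of $(L,\pi,B_1,B_2)$. The *type* of a block $a\subseteq L$ records, for each $i$, whether $a\subseteq B_i$ and, if so, the set
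$$\{(\delta,[a\subseteq I]):(\delta,I)\in\Theta_i\}.$$
There are finitely many types. The truth of $\varphi$ depends only on $\delta_0$, the profiles occurring in each $\Theta_i$, and the set of types of blocks.

Call $(\delta,I)\in\Theta_i$ *exact* if the patterns $\Lambda$ of $\delta$ satisfy

(ii) $\{1,2\}\in\Lambda$ iff $I\ne\emptyset$, and $\{i\}\in\Lambda$ iff $I\neq B_i$.

Traces are exact. Conversely, an exact pair is the trace of a world with $\mathcal A_i=B_i$, provided that unused primitive propositions are available to supply the patterns that omit $i$.

Call $\delta$ *mixed* for $i$ if $\Lambda$ contains both $\{1,2\}$ and $\{i\}$. A sketch is *admissible* if, for each $i$:

- if $r\in C$, then $(\delta_0,B_1\cap B_2)\in\Theta_i$;
- if $(\delta,I)\in\Theta_i$ is not exact, then $\delta$ is mixed and $\Theta_i$ contains an exact pair $(\delta,I_\delta)$.

We claim that $\varphi$ is satisfiable iff it is true in an admissible sketch with $L$ finite. Such sketches can be enumerated and checked, so the claim proves the lemma.

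Suppose that $\varphi$ is true at $s$, and take the sketch of $s$. For each $i$ and each profile $\delta$ occurring in $\Theta_i$, fix a pair $(\delta,I_\delta)\in\Theta_i$. Choose a finite $G\subseteq L$ that includes:

- $F$, and a primitive proposition of each pattern at $s$;
- a block of each type that occurs;
- an element of each nonempty set $I_\delta$ and of each nonempty set $B_i\setminus I_\delta$.

Intersect $L$, the $B_i$, and all the sets $I$ with $G$. This preserves $\delta_0$, the profiles, and the set of types, so $\varphi$ remains true. The fixed pairs remain exact. If $\delta$ is not mixed, then by (ii) the fixed pair was the only pair in $\Theta_i$ with profile $\delta$. So the new sketch is admissible.

For the converse, take a finite admissible sketch satisfying $\varphi$. Give each $p\in L$ new copies $p^1,p^2,\dots$, leaving infinitely many primitive propositions unused. Let $h$ send $p$ and its copies to $p$. Replace $L$ by $h^{-1}(L)$ and $B_i$ by $B_i'=h^{-1}(B_i)$. Replace each exact pair $(\delta,I)$ by $(\delta,h^{-1}(I))$.

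An inexact pair $(\delta,I)$ has $I=\emptyset$ or $I=B_i$, whereas $\emptyset\ne I_\delta\ne B_i$.

- If $I=\emptyset$, choose $p\in I_\delta$ and replace the pair by all pairs $(\delta,\{p^m\})$, $m\ge1$.
- If $I=B_i$, choose $p\in B_i\setminus I_\delta$ and replace the pair by all pairs $(\delta,B_i'\setminus\{p^m\})$, $m\geq1$.

All the new pairs satisfy (i) and (ii).

Each block $a$ now has the type that $h(a)$ had. To see this, let $a\subseteq B_i'$ and consider the replacements of an inexact pair. All but finitely many give $a$ the value $[h(a)\subseteq I]$. An exception in the first case has $a=\{p^m\}$, so $h(a)\subseteq I_\delta$. An exception in the second case has $p^m\in a$, so $h(a)\not\subseteq I_\delta$. In both cases the exceptional value was already contributed by $(\delta,I_\delta)$. Hence $\varphi$ is true in the new sketch.

Finally, take a world $s$ with the new data, and disjoint sets $W_1,W_2$ of further worlds realizing the new pairs. If $r\in C$, let $W_i\cup\{s\}$ be an equivalence class of agent $i$, and let her other classes be singletons. Admissibility ensures that $s$ adds no new trace. If $r\notin C$, put $\mathcal K_i(w)=W_i$ for $w\in W_i\cup\{s\}$, and $\mathcal K_i(w)=\{w\}$ otherwise. These relations are transitive and Euclidean. In both cases *ka* holds and $\varphi$ is true at $s$. ∎

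We now turn to the lower bounds. A *domino system* is a triple $D=(T,H,V)$, where $T$ is finite and nonempty and $H,V\subseteq T^2$. For $Z=\mathbb N$, $\mathbb Z$, or $\mathbb Z/N\mathbb Z$, a *tiling* of $Z^2$ is a map $\tau:Z^2\to T$ such that, for all $m,l$,
$$(\tau(m,l),\tau(m+1,l))\in H,\qquad(\tau(m,l),\tau(m,l+1))\in V.$$
In the third case we say that $D$ tiles the *torus of side $N$*. By compactness, $D$ tiles $\mathbb N^2$ iff it tiles $\mathbb Z^2$. We use two classical results; see also Börger, Grädel, and Gurevich (1997).

- The set of systems that do not tile $\mathbb Z^2$ is r.e.-complete (Berger 1966).
- The set of systems that tile some torus is r.e.-complete (Gurevich and Koryakov 1972).

We first translate tilings into conditions on families of sets. There are four *sorts*, $\mathrm{col}_0,\mathrm{col}_1,\mathrm{row}_0,\mathrm{row}_1$, with subscripts read modulo 2. The sort $\bar\sigma$ is $\sigma$ with its subscript changed. The *colors* are $e_\sigma$ and $g_\sigma$ for each sort $\sigma$, and $f_{ijt}$ for $i,j\in\{0,1\}$ and $t\in T$.

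A *board* consists of a set $B\subseteq\Phi$ and, for each color $c$, a set $\Omega(c)$ of pairs $(I,J)$ of subsets of $B$. Let $\psi$ be a Boolean combination of two symbols $\alpha$ and $\beta$. A block $a\subseteq B$ satisfies $\langle c\rangle\psi$ if some $(I,J)\in\Omega(c)$ makes $\psi$ true, reading $\alpha$ as $a\subseteq I$ and $\beta$ as $a\subseteq J$. Write $[c]$ for $\neg\langle c\rangle\neg$, and define
$$\begin{aligned}
\mathrm{Pt}_\sigma&=\langle e_{\bar\sigma}\rangle\beta,&\mathrm{Next}_\sigma&=\langle e_\sigma\rangle\alpha,\\
\mathrm{Yes}_{ijt}&=\langle f_{ijt}\rangle\alpha,&\mathrm{No}_{ijt}&=\langle f_{ijt}\rangle\beta,\\
\mathrm{Has}_\sigma&=\langle g_\sigma\rangle\neg\alpha,&\mathrm{Full}&=\textstyle\bigwedge_\sigma\mathrm{Has}_\sigma .
\end{aligned}$$
Let $\theta$ be the conjunction of all instances of the following.

1. $\mathrm{Pt}_\sigma\Rightarrow(\mathrm{Has}_\sigma\land\mathrm{Next}_\sigma)$.
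2. $\mathrm{Pt}_{\mathrm{col}_i}\Rightarrow\langle f_{ijt}\rangle(\alpha\land\beta)$.
3. $\mathrm{Pt}_{\mathrm{row}_j}\Rightarrow[f_{ijt}]\,(\alpha\lor\beta)$.
4. $\mathrm{Pt}_\rho\Rightarrow[e_\sigma]\,\alpha$, for $\rho\notin\{\sigma,\bar\sigma\}$.
5. $\mathrm{Pt}_\rho\Rightarrow[f_{ijt}]\,(\alpha\land\beta)$, for $\rho\notin\{\mathrm{col}_i,\mathrm{row}_j\}$.
6. $\mathrm{Full}\Rightarrow\neg\bigwedge_{t\in T}\mathrm{No}_{ijt}$.
7. $\mathrm{Full}\Rightarrow\neg(\mathrm{Next}_{\mathrm{col}_i}\land\mathrm{Yes}_{ijt}\land\mathrm{Yes}_{i+1,j,t'})$, for $(t,t')\notin H$.
8. $\mathrm{Full}\Rightarrow\neg(\mathrm{Next}_{\mathrm{row}_j}\land\mathrm{Yes}_{ijt}\land\mathrm{Yes}_{i,j+1,t'})$, for $(t,t')\notin V$.

The board is *good* if every block $a\subseteq B$ satisfies $\theta$, and

9. each $\Omega(e_\sigma)$ is nonempty, and $I\cap J\ne\emptyset$ for every $(I,J)\in\Omega(e_\sigma)$.

**Lemma A.2:** *If there is a good board, then $D$ tiles $\mathbb N^2$. If moreover $B$ is finite, then $D$ tiles a torus of side at most $4|B|^2$.*

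**Proof:** Call $p\in B$ a *$\sigma$-point* if $\{p\}$ satisfies $\mathrm{Pt}_\sigma$. By (9), there are points of every sort. If $p$ is a $\sigma$-point, then (1) gives $(I,J)\in\Omega(e_\sigma)$ with $p\in I$. By (9) there is $p'\in I\cap J$. Then $p'$ is a $\bar\sigma$-point, and $\{p,p'\}$ satisfies $\mathrm{Next}_\sigma$.

We can therefore choose $u_0,u_1,\dots$ so that $u_m$ is a $\mathrm{col}_m$-point and $\{u_m,u_{m+1}\}$ satisfies $\mathrm{Next}_{\mathrm{col}_m}$. We let $u_{m+1}$ depend only on $(u_m,\,m\bmod2)$. Choose $v_0,v_1,\dots$ in the same way for rows.

Conditions (4) and (5) allow *padding*. By (4), $\mathrm{Next}_\sigma$ remains true when we add to a block a point of a sort other than $\sigma$ and $\bar\sigma$. By (5), $\mathrm{Yes}_{ijt}$ and $\mathrm{No}_{ijt}$ remain true when we add a point of a sort other than $\mathrm{col}_i$ and $\mathrm{row}_j$.

Fix $m$ and $l$, with parities $i$ and $j$, and let
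$$a=\{u_m,u_{m+1},v_l,v_{l+1}\}.$$
Each $\mathrm{Has}_\sigma$ is preserved under supersets, so $a$ satisfies $\mathrm{Full}$ by (1).

For each $t$, condition (2) gives $(I,J)\in\Omega(f_{ijt})$ with $u_m\in I\cap J$, and (3) gives $v_l\in I\cup J$. So $\{u_m,v_l\}$ satisfies $\mathrm{Yes}_{ijt}$ or $\mathrm{No}_{ijt}$. If it satisfied $\mathrm{No}_{ijt}$ for every $t$, then by padding so would $a$, contrary to (6). Let $\tau(m,l)$ be the first $t$, in a fixed order on $T$, for which $\{u_m,v_l\}$ satisfies $\mathrm{Yes}_{ijt}$.

By padding $\{u_m,u_{m+1}\}$, $\{u_m,v_l\}$, and $\{u_{m+1},v_l\}$, we see that $a$ satisfies
$$\mathrm{Next}_{\mathrm{col}_i}\land\mathrm{Yes}_{i,j,\tau(m,l)}\land\mathrm{Yes}_{i+1,j,\tau(m+1,l)}.$$
So (7) gives the horizontal constraint. In the same way, (8) gives the vertical constraint.

If $B$ is finite, the sequences $(u_m,\,m\bmod2)$ and $(v_l,\,l\bmod 2)$ are eventually periodic, with periods at most $2|B|$. They determine $\tau$. Hence $D$ tiles the torus whose side is the product of the two periods. ∎

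**Lemma A.3:** *Let $\tau$ tile $Z^2$, where $Z=\mathbb Z$ or $Z=\mathbb Z/N\mathbb Z$ with $N$ even. Let $U=\{u_m,v_m:m\in Z\}$ consist of distinct primitive propositions. Then there are countable sets $\Omega(c)$ of pairs of subsets of $U$ that form a good board with every $B\supseteq U$.*

**Proof:** Give $u_m$ the sort $\mathrm{col}_m$ and $v_l$ the sort $\mathrm{row}_l$. Let $U_\sigma$ be the set of elements of sort $\sigma$, and put $u_m^+=u_{m+1}$ and $v_l^+=v_{l+1}$.

- $\Omega(g_\sigma)$ has the single pair $(U\setminus U_\sigma,\emptyset)$.
- $\Omega(e_\sigma)$ has one pair for each $p\in U_\sigma$, namely
$$I=\{p,p^+\}\cup\big(U\setminus(U_\sigma\cup U_{\bar\sigma})\big),\qquad J=\{p^+\}.$$
- $\Omega(f_{ijt})$ has one pair for each $m$ of parity $i$. With $R=\{u_m\}\cup U_{\mathrm{col}_{i+1}}\cup U_{\mathrm{row}_{j+1}}$, it is
$$I=R\cup\{v_l\in U_{\mathrm{row}_j}:\tau(m,l)=t\},\qquad J=R\cup\{v_l\in U_{\mathrm{row}_j}:\tau(m,l)\ne t\}.$$

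The blocks satisfying $\mathrm{Pt}_\sigma$ are exactly the singletons in $U_\sigma$. Conditions (1)–(5) and (9) can now be read off the definitions.

A block not contained in $U$ satisfies no formula $\mathrm{Yes}_{ijt}$ or $\mathrm{No}_{ijt}$, so it satisfies (6)–(8). Suppose then that $a\subseteq U$ satisfies $\mathrm{Full}$. It contains an element of every sort. Take any $u_m,v_l\in a$, where $m$ and $l$ have parities $i$ and $j$. Only the pair indexed by $m$ in $\Omega(f_{ijt})$ involves $u_m$. So if $a$ satisfies $\mathrm{Yes}_{ijt}$ then $\tau(m,l)=t$, and if it satisfies $\mathrm{No}_{ijt}$ then $\tau(m,l)\ne t$. This proves (6).

If $a$ also satisfies $\mathrm{Next}_{\mathrm{col}_i}$, then its columns are exactly $u_m$ and $u_{m+1}$. So $\mathrm{Yes}_{ijt}$ and $\mathrm{Yes}_{i+1,j,t'}$ together imply $(t,t')=(\tau(m,l),\tau(m+1,l))\in H$. This proves (7). If $a$ satisfies $\mathrm{Next}_{\mathrm{row}_j}$, then its rows are exactly $v_l$ and $v_{l+1}$, and (8) follows in the same way. ∎

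Next we express goodness by a pure sentence. We use five codings of $\langle c\rangle$, $\alpha$, and $\beta$. In the first three, the $p_c$ and $q,q_0,q_1,q_2$ are distinct primitive propositions.

**Coding 1**, for $\mathcal P(3,1,1)$:
$$\langle c\rangle\psi=\Diamond_1(p_c\land\psi),\qquad\alpha=A_2x,\qquad\beta=A_3x.$$

**Coding 2**, for $\mathcal P(2,2,1)$: take $\langle c\rangle$ as in Coding 1, and
$$\alpha=X_2(q\Rightarrow A_1x),\qquad\beta=X_2(\neg q\Rightarrow A_1x).$$

**Coding 3**, for $\mathcal P(2,1,2)$:
$$\begin{aligned}
\langle c\rangle\psi&=\exists y\big(A_1y\land\Diamond_1(p_c\land A_2y)\land\psi\big),\\
\alpha&=X_1\big((q_0\lor(q_1\land A_2y))\Rightarrow A_2x\big),\\
\beta&=X_1\big((q_0\lor(q_2\land A_2y))\Rightarrow A_2x\big).
\end{aligned}$$

**Coding 4**, for Theorem 4.2(a). Write $i'=3-i$, and define
$$\chi_1^i=\Diamond_i\exists x(A_{i'}x\land\neg A_ix),\qquad\chi^i_{l+1}=\Diamond_i\big(\exists x(A_{i'}x\land\neg A_ix)\land\chi_l^{i'}\big).$$
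Number the colors $2,3,\dots$. In Coding 2, replace $p_c$ by $\chi^2_c\land\neg\chi^2_{c+1}$ and $q$ by $\Diamond_1\forall x\neg A_2x$.

**Coding 5**, for Theorem 4.2(b). In Coding 1, replace $p_c$ by $\exists xA_{i_c}x$, using a new agent $i_c$ for each color.

For each coding, let $F$ now be the set of primitive propositions that it uses, and let $\nu=\exists x(A_1x\land\alpha\land\beta)$. Put
$$\varphi_D=\bigwedge_{p\in F}A_1p\ \land\ \forall x(A_1x\Rightarrow\theta)\ \land\ \bigwedge_\sigma\big(\langle e_\sigma\rangle\nu\land[e_\sigma]\,\nu\big),$$
omitting the first conjunct if $F=\emptyset$. This sentence is computable from $D$ and lies in the indicated fragment.

**Lemma A.4:** *For each of the five codings, the following hold.*

*(a) If $\varphi_D$ is true at a world $s$ of any structure, then there is a good board with $B=\mathcal A_1(s)$.*

*(b) If $D$ tiles $\mathbb Z^2$, then $\varphi_D$ is satisfiable in a structure whose relations are equivalence relations. If $D$ tiles a torus, this structure can be taken to be finite.*

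**Proof:** For part (a), note that $F\subseteq B$. By *ka*, we have $B=\mathcal A_1(w)\subseteq\mathcal L(w)$ for all $w\in\mathcal K_1(s)$. So on sentences over $B$, the operators $X_1$ and $\Diamond_1$ at $s$ are the ordinary box and diamond. In each coding, $\alpha(a)$ holds iff $\alpha(\{p\})$ holds for all $p\in a$, and likewise for $\beta$.

In all codings but the third, let each $w\in\mathcal K_1(s)$ that satisfies $p_c$, or its replacement, contribute to $\Omega(c)$ the pair
$$I=\{p\in B:\alpha(\{p\})\text{ is true at }w\},\qquad J=\{p\in B:\beta(\{p\})\text{ is true at }w\}.$$
In Coding 3, the pairs are contributed by the blocks $b\subseteq B$ for which $\Diamond_1(p_c\land A_2b)$ is true at $s$. Here $\alpha$ and $\beta$ are evaluated at $s$, with $b$ as the value of $y$.

The coded operators now have their meaning on the board. The second conjunct of $\varphi_D$ gives (1)–(8), and the third gives (9).

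For part (b), use Lemma A.3, first doubling the side of the torus if necessary. Take $U$ disjoint from $F$ and co-infinite in $\Phi$. Let $B=U\cup F$, and let
$$W=\{(c,I,J):(I,J)\in\Omega(c)\}.$$
For each coding we describe a structure from which the procedure in part (a) recovers these sets $\Omega(c)$. Since the board is good, $\varphi_D$ is then true there.

Equivalence classes that are not mentioned are singletons, and primitive propositions are false unless stated otherwise. All worlds have the same language, the union of all the awareness sets.

*Coding 1.* The set $W$ is one class of agent 1. At $(c,I,J)$, the proposition $p_c$ is true, and agents 1, 2, and 3 are aware of $B$, $I$, and $J$, respectively.

*Coding 2.* The set $W$ is again one class of agent 1, with $p_c$ true at $(c,I,J)$. Both agents are aware of $B$ on $W$. For each $w=(c,I,J)$, add worlds $w'$ and $w''$ to agent 2's class of $w$. Agent 2 is aware of $B$ at both. Agent 1 is aware of $I$ at $w'$ and of $J$ at $w''$. Make $q$ true at $w'$. Then at $w$, for $a\subseteq B$, the formula $\alpha(a)$ says $a\subseteq I$, and $\beta(a)$ says $a\subseteq J$.

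*Coding 3.* Add to $B$ a new primitive proposition $n_w$ for each $w\in W$. The board remains good. All worlds lie in one class of agent 1, who is aware of $B$. There is one world where $q_0$ is true and $\mathcal A_2=U$. For each $w=(c,I,J)$ there are three more:

- one where $p_c$ is true and $\mathcal A_2=\{n_w\}$;
- one where $q_1$ is true and $\mathcal A_2=I\cup\{n_w\}$;
- one where $q_2$ is true and $\mathcal A_2=J\cup\{n_w\}$.

The values of $y$ admitted by $\langle c\rangle$ are exactly the blocks $\{n_w\}$ with $w$ of color $c$. For this value, $\alpha(a)$ says $a\subseteq U\cap(I\cup\{n_w\})=I$. Likewise, $\beta(a)$ says $a\subseteq J$.

*Coding 4.* Start with the worlds, relations, and awareness sets for Coding 2. Let $B^l=B\cup\{z_1,\dots,z_l\}$, where the $z_l$ are new. Make three additions.

- To agent 1's class of each $w'$, add a world with $\mathcal A_1=\mathcal A_1(w')$ and $\mathcal A_2=\emptyset$.
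- To each $w\in W$ of color $c$, attach a path $w=w_0,w_1,\dots,w_c$. The world $w_l$ joins the class of $w_{l-1}$ for agent 2 if $l$ is odd, and for agent 1 if $l$ is even. At $w_l$, that agent is aware of $B^{l-1}$, and the other agent is aware of $B^l$.
- To agent 1's class $W$, add a world $s_0$ with $\mathcal A_1=B$ and $\mathcal A_2=\emptyset$. (This world is used for Theorem 5.2.)

These additions respect *ka*.

The replacement for $q$ is true at $w'$ and false at $w''$. The other members of agent 2's class of $w$ are $w$ and $w_1$, where agent 1 is aware of all of $B$. So $\alpha$ and $\beta$ keep their meaning at $w$.

Consider the class that links $w_{l-1}$ to $w_l$. In it, $w_l$ is the only world at which the other agent is aware of something that the linking agent is not. The remaining class of $w_c$ is a singleton and has no such world. Hence $\chi^2_l$ is true at $w$ iff $l\le c$, and the color sentences have the intended values on $W$.

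At $s_0$, the sentence $\chi_l^2$ is false for all $l\ge2$, because $\mathcal A_2\subseteq\mathcal A_1$ throughout $W\cup\{s_0\}$. So $s_0$ has no color and contributes no pair. Thus $\varphi_D$ is true throughout $W\cup\{s_0\}$.

*Coding 5.* Use the structure for Coding 1. Agent $i_c$ is aware of $B$ at the worlds of color $c$, and of $\emptyset$ elsewhere.

All five structures are finite if $U$ is. ∎

We can now prove the theorems of Sections 4 and 5.

**Proof of Theorems 4.1 and 4.2:** We start with Theorem 4.1(a). Sentences of depth 0 are de dicto, so Proposition 3.3 applies.

Suppose that $n=1$. Working from the inside out, replace each subformula $X_1\psi$ with free variables $x_1,\dots,x_m$ by
$$A_1x_1\land\dots\land A_1x_m\land X_1\psi'.$$
Here $\psi'$ results from $\psi$ by replacing the atoms $A_1x_j$ in which $x_j$ is free by $\forall x(A_1x\lor\neg A_1x)$. By *ka*, this preserves truth. The result is de dicto, so Proposition 3.3 applies again.

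For $\mathcal P(2,1,1)$, both validity and its complement are r.e., by Proposition 3.2 and Lemma A.1. Hence validity is decidable.

For the lower bounds, equivalence relations satisfy every $C$. By Lemmas A.2 and A.4, for every coding and every $C$, the sentence $\neg\varphi_D$ is valid iff $D$ does not tile $\mathbb Z^2$. Together with Proposition 3.2, this gives r.e.-completeness for each of the five fragments.

Every triple not covered by Theorem 4.1(a) is coordinatewise at least $(3,1,1)$, $(2,2,1)$, or $(2,1,2)$. Extra agents can be given the identity relation and empty awareness sets. So Codings 1–3 prove Theorem 4.1(b).

In Coding 1, the only knowledge operator is $X_1$, and the only de re quantifier is the one in $\forall x(A_1x\Rightarrow\theta)$. This proves Theorem 4.1(c). Codings 4 and 5 prove Theorem 4.2. ∎

**Proof of Theorem 4.3:** Finite structures can be enumerated. A pure sentence can be evaluated in each, since only finitely many blocks matter. So validity in finite structures is co-r.e. By Lemmas A.2 and A.4, $\varphi_D$ is satisfiable in a finite structure of the class iff $D$ tiles a torus, and this problem is r.e.-complete. ∎

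**Proof of Theorem 5.1:** We compare satisfiability. Suppose first that a structure in $\mathcal N_n^{r,t,e}$ satisfies
$$\mathcal A_i(s)=\bigcap_{t\in\mathcal K_i(s)}\mathcal L(t)\quad\text{for all }i\text{ and }s.\tag{LA}$$
This is HR's condition of the same name. Then $A_i$ agrees with $A_i^*$, and $X_i$ agrees with $K_i$, so $\varphi$ and $\varphi^*$ are true at the same worlds.

If $\varphi^*$ is satisfiable, redefine the awareness sets by (LA). Since the relations are equivalence relations, the result satisfies *ka* and $\mathcal A_i(s)\subseteq\mathcal L(s)$. The truth of $\varphi^*$ is unaffected, because an instance of $x\lor\neg x$ is true exactly where it is defined. So $\varphi$ is satisfiable.

Conversely, suppose that $\varphi$ is true at a world of $M$. We use HR's observation that labels can be interchanged. Let $P=\bigcup_s\mathcal L(s)$. After an injective renaming that fixes $\Phi(\varphi)$, we may assume that $P$ is co-infinite. Give each $p\in P$ two names, $p^0=p$ and a new $p^1$.

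The new worlds are the pairs $(s,f)$ with $f:P\to\{0,1\}$. The world $(s,f)$ is a copy of $s$ in which each $p$ is renamed $p^{f(p)}$. Agent $i$ relates $(s,f)$ to $(t,g)$ iff $t\in\mathcal K_i(s)$ and $f$ agrees with $g$ on $\mathcal A_i(s)$. These are equivalence relations, and *ka* holds. So does (LA): if $p\notin\mathcal A_i(s)$, changing $f(p)$ gives a related world whose language omits $p^{f(p)}$.

Let $\psi$ be a pure formula over $P$ with blocks in $P$ assigned to its free variables, and let $\psi^f$ be its renaming. By induction, $\psi$ is true at $s$ iff $\psi^f$ is true at $(s,f)$. Only the case of $X_i\psi$ needs comment. If agent $i$ is unaware of $\psi$, both sides fail. Otherwise $\psi^g=\psi^f$ for every related $(t,g)$, and $(t,f)$ is related for every $t\in\mathcal K_i(s)$. So the induction hypothesis applies.

Taking $f=0$, we see that $\varphi$, and hence $\varphi^*$, is satisfiable in the new structure. Both constructions preserve finiteness. ∎

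**Proof of Theorem 5.2:** Use Coding 4, and put
$$\lambda_D=\forall x\neg A_2x\land\Diamond_2\varphi_D .$$
If $D$ tiles a torus, then $\lambda_D$ is true at the world $s_0$ of the finite structure in Lemma A.4. So $\ell(\lambda_D)$ is defined.

Take a world $s$ that attains $\ell(\lambda_D)$. Then $\mathcal A_2(s)=\emptyset$. Agent 2 is nevertheless aware of $\varphi_D$, since it has no primitive propositions. So $\varphi_D$ is true at some $t\in\mathcal K_2(s)$, and
$$|\mathcal A_1(t)|\le|\mathcal L(t)\setminus\mathcal A_2(s)|\le\ell(\lambda_D).$$
By Lemmas A.4(a) and A.2, $D$ tiles a torus of side at most $4\ell(\lambda_D)^2$. A computable bound on $\ell$ would therefore let us decide by a finite search whether $D$ tiles a torus, which is impossible. ∎
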